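\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE\bf Fully Distributed Nonconvex Optimization over Unbalanced Directed Networks: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the adaptive continuous-time algorithm of Zhang, Hao, Liu and Ji (arXiv:2211.16977). Their main theorem asserts convergence to the unique minimizer of a sum of smooth nonconvex costs over any strongly connected digraph. That theorem is false as stated, so it has no proof at full strength. The algorithm can rest at a nonoptimal stationary point, and it can diverge even when all local costs are strongly convex quadratics. A corrected theorem is derived from one $L^2$ estimate. Under the original assumptions, the algorithm reaches consensus and stationarity whenever its gains stay bounded, which they do if the Lipschitz constants of the gradients lie below a threshold set by the digraph. After a small change in the gain law, which keeps the algorithm fully distributed, neither condition is needed. In each case the agents converge to the minimizer if the global cost is radially unbounded and has no other stationary point.
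\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the distributed optimization problem (DOP), networked agents minimize a sum of private cost functions by exchanging information with their neighbors. Continuous-time algorithms of proportional-integral type solve the convex DOP over undirected graphs \cite{WE} and balanced digraphs \cite{GC,KCM}. Over an unbalanced digraph, the gradients can be rescaled by the left null vector of the Laplacian matrix. This vector is assumed known in the adaptive design of \cite{LDSL}, and is estimated online in \cite{ZYWR}.

Nonconvex local costs have also been treated. Yue \emph{et al.} \cite{YBCD} combine adaptation with weight balancing when the global cost is strictly convex. Li, Antsaklis and Lin \cite{LAL} give a short dissipativity proof for constant gains. They assume a strongly convex global cost, a known left null vector, and gains or edge weights tuned with global information. For a nonconvex global cost, discrete-time gradient tracking reaches stationary points over digraphs \cite{SS}.

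The closest work is that of Zhang, Hao, Liu and Ji \cite{ZHLJ}, who combine the adaptive approach of \cite{LDSL} with the estimator of \cite{ZYWR}. Their Theorem~1 asserts convergence to the global minimizer from every initial state. It assumes only strong connectivity, Lipschitz gradients, and existence and uniqueness of the minimizer. The aim of the present paper was a simpler proof of that theorem. This aim cannot be met as posed, and the following is proved instead.

1) Theorem~1 of \cite{ZHLJ} is false for two independent reasons. First, a unique minimizer need not be the only stationary point. Second, unequal adaptive gains can destabilize the network. The second failure occurs for three agents with strongly convex quadratic costs and an open set of initial values, so adding convexity does not repair the theorem.

2) A corrected theorem is given a short, self-contained proof. It covers the unchanged algorithm under an additional condition. It covers all the digraphs, costs and initial values of \cite{ZHLJ} once the gain update is saturated and supplied with a consensus term. Its conclusion is consensus and stationarity, which becomes optimality when, for example, the global cost is convex. The idea of restoring convergence by running consensus on adaptive parameters is known for stepsizes in discrete time \cite{CKZL,HLSHX}.

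Section~\ref{sec:pre} collects the tools and states the problem. Section~\ref{sec:main} presents the algorithm and proves the corrected theorem. Section~\ref{sec:ex} contains the two counterexamples, and Section~\ref{sec:con} concludes.

\textit{Notation}: $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\phi\|_t=(\int_0^t|\phi|^2)^{1/2}$. We write $L^2$ for $L^2[0,\infty)$, and $\one$ for the vector of ones. Matrices of order $N$ act blockwise on $z=\operatorname{col}(z_1,\dots,z_N)$, $z_i\in\mathbb{R}^n$, and the factor $\otimes I_n$ is omitted. Thus $\xi\T z=\sum_i\xi_iz_i$ for $\xi\in\mathbb{R}^N$, and $\one s=\operatorname{col}(s,\dots,s)$ for $s\in\mathbb{R}^n$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Graph Theory}

Let $\mathcal{G}$ be a weighted digraph on $\{1,\dots,N\}$, with $a_{ij}>0$ if agent $i$ receives information from agent $j\ne i$, and $a_{ij}=0$ otherwise. Its Laplacian matrix is defined by $(\cL z)_i=\sum_ja_{ij}(z_i-z_j)$.

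\begin{lemma}\label{lem:graph}
Let $\mathcal{G}$ be strongly connected. There are constants $K,\mu,c>0$, depending only on $\mathcal{G}$, such that the following hold.
\begin{itemize}
\item[i)] There is a positive vector $\xi$ with $\xi\T\cL=0$ and $\xi\T\one=1$.
\item[ii)] For $t\ge0$, the matrix $e^{-\cL t}$ has positive diagonal entries and $|e^{-\cL t}-\one\xi\T|\le Ke^{-\mu t}$.
\item[iii)] Let $\cR=\operatorname{diag}(\xi)$. If $p\T z=0$ for some positive vector $p$, then $z\T\cR\cL z\ge c|z|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Items i) and ii) are textbook facts \cite{Bullo}. Item iii) is a qualitative form of a lemma in \cite{MRC}. To prove it, note that i) gives $2z\T\cR\cL z=\sum_{i,j}\xi_ia_{ij}|z_i-z_j|^2$. By connectivity, this sum dominates a fixed positive multiple of $\max_{i,j}|z_i-z_j|^2$. After normalizing $p\T\one=1$, we have $z_i=\sum_jp_j(z_i-z_j)$, so $|z_i|\le\max_j|z_i-z_j|$.
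\end{proof}

\subsection{Integral Inequalities}

Three elementary facts are used.

\emph{Gronwall's inequality.} If $\phi$ is continuous and $\phi(t)\le\alpha(t)+\int_0^t\beta\phi$, with $\alpha$ nondecreasing and $\beta\ge0$ continuous, then $\phi(t)\le\alpha(t)\exp\int_0^t\beta$.

\emph{Young's convolution inequality.} If $|\phi(t)|\le\int_0^te^{-\mu(t-\tau)}|h(\tau)|\,d\tau$ for all $t$, then $\|\phi\|_t\le\|h\|_t/\mu$.

\emph{Decay in $L^2$.} If $\phi$ is locally Lipschitz and $\phi,\dot\phi\in L^2$, then $\phi(t)\to0$. Indeed, $|\phi|^2$ and its derivative are both integrable.

\subsection{Problem Formulation}

Agent $i$ holds a cost $f_i:\mathbb{R}^n\to\mathbb{R}$, and the DOP is to minimize $f=\sum_{i=1}^Nf_i$. The first two assumptions are those of \cite{ZHLJ}.

\begin{assumption}\label{as:graph}
$\mathcal{G}$ is strongly connected.
\end{assumption}

\begin{assumption}\label{as:cost}
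Every $f_i$ has a globally Lipschitz gradient, with a common constant $l$, and $f$ has exactly one global minimizer $s^\star$.
\end{assumption}

The third assumption is not made in \cite{ZHLJ}. It is used only to pass from stationarity to optimality.

\begin{assumption}\label{as:stat}
$f$ is radially unbounded, and $s^\star$ is its only stationary point.
\end{assumption}

\begin{remark}
Assumption~\ref{as:stat} follows from Assumption~\ref{as:cost} if $f$ is convex, whether or not the $f_i$ are. In that case every stationary point is a minimizer, and $f$ grows at least linearly outside the unit ball around $s^\star$. Example~1 shows why other stationary points have to be excluded.
\end{remark}

\section{Main Result}\label{sec:main}

\subsection{Fully Distributed Algorithm}

Let $\zeta_i=\sum_ja_{ij}(x_i-x_j)$. In the algorithm of \cite{ZHLJ}, agent $i$ updates $x_i,v_i\in\mathbb{R}^n$ and $w_i\in\mathbb{R}^N$ by
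\begin{equation}\label{alg}
\left\{
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)/w_i^i-(\sigma_i+\rho_i)\zeta_i-\textstyle\sum_ja_{ij}(v_i-v_j),\\
\dot v_i&=(\sigma_i+\rho_i)\zeta_i,\\
\dot w_i&=-\textstyle\sum_ja_{ij}(w_i-w_j).
\end{aligned}\right.
\end{equation}
Here $w_i^i$ is the $i$th entry of $w_i$, and $w_i(0)$ is the $i$th unit vector. The gains of \cite{ZHLJ} start from $\sigma_i(0)>0$ and obey
\begin{equation}\label{old}
\rho_i=|\zeta_i|^2,\qquad\dot\sigma_i=\rho_i.
\end{equation}
Theorem~1 of \cite{ZHLJ} claims that, under Assumptions~\ref{as:graph}--\ref{as:cost}, every solution of \eqref{alg}--\eqref{old} satisfies $x_i\to s^\star$. This is refuted in Section~\ref{sec:ex}. We therefore also consider the gain law
\begin{equation}\label{new}
\rho_i=\min\{1,|\zeta_i|^2\},\qquad\dot\sigma_i=\rho_i-\textstyle\sum_ja_{ij}(\sigma_i-\sigma_j).
\end{equation}

\begin{remark}
Law \eqref{new} uses no global information about the digraph or the costs, so it is fully distributed in the sense of \cite{ZHLJ}. Its price is one more scalar, $\sigma_j$, in each message.
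\end{remark}

Put $G(x)=\operatorname{col}(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$, $\cW=\operatorname{diag}(w_1^1,\dots,w_N^N)$ and $u_i=(\sigma_i+\rho_i)\zeta_i$. Under either law, $\zeta=\cL x$ and
\begin{equation}\label{compact}
\dot x=y-u,\qquad\dot v=u,\qquad\text{where }y=-\cW^{-1}G(x)-\cL v.
\end{equation}
Since $w_i^i(t)=(e^{-\cL t})_{ii}$, Lemma~\ref{lem:graph}\,ii) shows that $w_i^i$ is bounded away from zero and that
\begin{equation}\label{W}
|\cW^{-1}(t)-\cR^{-1}|\le Ke^{-\mu t}.
\end{equation}
The dynamics are locally Lipschitz in $(x,v,\sigma)$, so each initial value has a unique maximal solution. All estimates below hold on its interval of existence. The letter $K$ denotes constants that depend only on $\mathcal{G}$ and $\max\{1,l\}$. The letter $C$ denotes constants that may also depend on the costs and the initial values, but not on $t$. Both may change from line to line.

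\subsection{Convergence Analysis}

Define $\bar x=\xi\T x$, $\bar u=\xi\T u$ and $g=\nabla f(\bar x)$. The following estimate does not depend on how the gains are generated.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:graph}--\ref{as:cost}, every solution of \eqref{compact} with continuous $u$ satisfies
\begin{align}
\|\dot{\bar x}\|_t+\|g\|_t&\le C+K\|\zeta\|_t+K\|\bar u\|_t,\label{key1}\\
\|\cL y\|_t&\le C+K\|\zeta\|_t+Kl\|\bar u\|_t.\label{key2}
\end{align}
\end{lemma}

\begin{proof}
Let $b=\cR^{-1}G(\one\bar x)$, so that $\xi\T b=g$, and let
\[
\Delta=\cW^{-1}G(x)-b=\cW^{-1}\big(G(x)-G(\one\bar x)\big)+(\cW^{-1}-\cR^{-1})G(\one\bar x).
\]
Lemma~\ref{lem:graph}\,iii) with $z=x-\one\bar x$ gives $|x-\one\bar x|\le|\zeta|/c$. Also, $|\bar x(t)-\bar x(0)|\le\sqrt t\,\|\dot{\bar x}\|_t$. Hence, by \eqref{W},
\begin{equation}\label{Delta}
|\Delta(t)|\le K|\zeta(t)|+e^{-\mu t}\big(C+Kl\sqrt t\,\|\dot{\bar x}\|_t\big).
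\end{equation}

Multiplying the first equation in \eqref{compact} by $\xi\T$ gives $\dot{\bar x}+g=-\xi\T\Delta-\bar u$. Taking squared norms,
\[
|\dot{\bar x}|^2+|g|^2+2\tfrac{d}{dt}f(\bar x)=|\xi\T\Delta+\bar u|^2.
\]
Integrate, and use \eqref{Delta} and $f\ge f(s^\star)$. For $E(t)=\|\dot{\bar x}\|_t^2+\|g\|_t^2$, this yields
\[
E(t)\le C+K\|\zeta\|_t^2+K\|\bar u\|_t^2+K\int_0^t\tau e^{-2\mu\tau}E(\tau)\,d\tau.
\]
Since $\tau e^{-2\mu\tau}$ is integrable, Gronwall's inequality proves \eqref{key1}.

Next let $q=\cL(x+v)+b$. Then $y=-q+\zeta-\Delta$. The function $b$ is locally Lipschitz, and almost everywhere
\[
\dot q=\cL y+\dot b=-\cL q+\cL(\zeta-\Delta)+\dot b,\qquad|\dot b|\le Kl|\dot{\bar x}|.
\]
Lemma~\ref{lem:graph}\,ii) and $\cL\one=0$ give $|\cL e^{-\cL t}|\le Ke^{-\mu t}$. By variation of constants and Young's inequality, $\|\cL q\|_t$, and hence $\|\cL y\|_t$, is at most $C+K(\|\zeta\|_t+\|\Delta\|_t+l\|\dot{\bar x}\|_t)$. By \eqref{Delta}, this is at most $C+K\|\zeta\|_t+Kl\|\dot{\bar x}\|_t$. Now \eqref{key1} gives \eqref{key2}.
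\end{proof}

The corrected theorem can now be stated.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:cost} hold. There is $l_0>0$, depending only on $\mathcal{G}$, with the following property. Run \eqref{alg} from any $x_i(0)$, $v_i(0)$ and $\sigma_i(0)>0$, and suppose that one of the following holds:
\begin{itemize}
\item[a)] the gains obey the modified law \eqref{new};
\item[b)] the gains obey the original law \eqref{old}, and $l\le l_0$;
\item[c)] the gains obey the original law \eqref{old}, and $\sigma$ is bounded on the interval of existence.
\end{itemize}
Then the solution exists for all $t\ge0$, every $\sigma_i$ has a finite limit, and
\begin{equation}\label{goal}
x_i(t)-x_j(t)\to0,\qquad\nabla f(x_i(t))\to0\qquad\text{for all }i,j.
\end{equation}
If Assumption~\ref{as:stat} also holds, then $x_i(t)\to s^\star$ for all $i$.
\end{theorem}

\begin{proof}
Parts~1 and~2 show that the solution is global and that $\zeta,u\in L^2$. Part~3 deduces the conclusions. All three use $\dot\zeta=\cL y-\cL u$.

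\medskip\noindent\textbf{Part 1.} Case a).

Let $\bar\sigma=\xi\T\sigma$. Then $\dot{\bar\sigma}=\xi\T\rho\in[0,1]$. Since $\dot\sigma=-\cL\sigma+\rho$, Lemma~\ref{lem:graph}\,ii) gives
\begin{equation}\label{spread}
|\sigma(t)-\one\bar\sigma(t)|\le Ce^{-\mu t}+K\int_0^te^{-\mu(t-\tau)}|\rho(\tau)|\,d\tau\le C.
\end{equation}
The gains are thus bounded on bounded time intervals. There \eqref{compact} has linear growth in $(x,v)$, so the solution is global.

By \eqref{spread}, $|u-\bar\sigma\zeta|\le C|\zeta|$. As $\xi\T\zeta=0$, it follows that $|\bar u|\le C|\zeta|$, and Lemma~\ref{lem:graph}\,iii) gives
\[
\tfrac12\tfrac{d}{dt}\zeta\T\cR\zeta=\zeta\T\cR(\cL y-\cL u)\le-c\bar\sigma|\zeta|^2+C|\zeta|^2+|\cL y|^2.
\]
Integrating and using \eqref{key2}, we find a constant $C_1$ such that
\begin{equation}\label{star}
|\zeta(t)|^2+\int_0^t\bar\sigma|\zeta|^2\le C_1\big(1+\|\zeta\|_t^2\big)\qquad\text{for all }t\ge0.
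\end{equation}
If the nondecreasing function $\bar\sigma$ is at least $C_1+1$ at some time $T$, then \eqref{star} gives $\int_T^t|\zeta|^2\le C_1(1+\|\zeta\|_T^2)$ for all $t\ge T$. Otherwise $\bar\sigma$ is bounded, so every $\rho_i$ is integrable. Then $|\zeta_i|^2\le\rho_i(1+|\zeta|^2)$ and \eqref{star} give
\[
\frac{d}{dt}\log\big(1+\|\zeta\|_t^2\big)=\frac{|\zeta(t)|^2}{1+\|\zeta\|_t^2}\le(1+C_1)\sum_i\rho_i.
\]
Either way, $\zeta\in L^2$. Since $\dot{\bar\sigma}\le|\zeta|^2$, the function $\bar\sigma$ converges. Hence $\sigma$ is bounded and $u\in L^2$.

\medskip\noindent\textbf{Part 2.} Cases b) and c).

Consider $V=\sum_i\xi_i(\sigma_i\rho_i+\rho_i^2/2)$, which is the function $V_2$ of \cite{ZHLJ}. Under \eqref{old},
\begin{equation}\label{Vdot}
\dot V=\sum_i\xi_i\rho_i^2+2u\T\cR\cL(y-u).
\end{equation}
Lemma~\ref{lem:graph}\,iii) applies to $u$ with $p_i=\xi_i/(\sigma_i+\rho_i)$, and $\rho_i^2\le|\zeta_i||u_i|$. Therefore
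\[
\dot V\le-2c|u|^2+|u|\big(|\zeta|+2|\cL y|\big)\le-c|u|^2+K\big(|\zeta|^2+|\cL y|^2\big).
\]
Integrating and using \eqref{key2} with $|\bar u|\le|u|$, we obtain
\begin{equation}\label{Vint}
V(t)+c\|u\|_t^2\le C+K\|\zeta\|_t^2+Kl^2\|u\|_t^2.
\end{equation}
Moreover, $\dot\sigma_i=|\zeta_i|^2$ and $|u_i|^2\ge\sigma_i^2\dot\sigma_i$, so
\[
\|\zeta\|_t^2=\sum_i\big(\sigma_i(t)-\sigma_i(0)\big),\qquad\|u\|_t^2\ge\tfrac13\sum_i\big(\sigma_i(t)^3-\sigma_i(0)^3\big).
\]

For $l\le1$, the constant $K$ in \eqref{Vint} depends only on $\mathcal{G}$. Choose $l_0\in(0,1]$ with $Kl_0^2\le c/2$. In case b), \eqref{Vint} then gives $\sum_i\sigma_i^3\le C+K\sum_i\sigma_i$. So $\sigma$ is bounded, and case b) reduces to case c).

In case c), $\|\zeta\|_t\le C$ and $|u|^2\le C(1+V)|\zeta|^2$. Thus \eqref{Vint} gives $1+V(t)\le C+C\int_0^t|\zeta|^2(1+V)$, and $V$ is bounded by Gronwall's inequality. Consequently $\zeta$ is bounded and $|u|\le C|\zeta|$. With $u$ bounded, \eqref{compact} has linear growth. So the solution is global, and $\zeta,u\in L^2$.

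\medskip\noindent\textbf{Part 3.} Convergence.

By Lemma~\ref{lem:key}, $\dot{\bar x}$, $g$ and $\cL y$ belong to $L^2$. So do $\dot\zeta=\cL y-\cL u$ and $\dot g$, because $|\dot g|\le Nl|\dot{\bar x}|$. Hence $\zeta\to0$ and $g\to0$. Together with $|x-\one\bar x|\le|\zeta|/c$, this proves \eqref{goal}. The $\sigma_i$ converge by monotonicity under \eqref{old}, and by \eqref{spread} and $\rho\to0$ under \eqref{new}.

Finally, $\frac{d}{dt}f(\bar x)=g\T\dot{\bar x}$ is integrable, so $f(\bar x)$ is bounded. Under Assumption~\ref{as:stat}, $\bar x$ is therefore bounded. Each of its limit points is stationary and so equals $s^\star$. Thus $x_i\to s^\star$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:key} replaces the three-term Lyapunov function and the input-to-state stability argument of \cite{ZHLJ}, and no equilibrium has to be identified. The gains enter its bounds only through $\bar u$, which vanishes when they are equal. This is the reason for the consensus term in \eqref{new}. The use of $f$ at the network average and of a tracking variable follows gradient-tracking analyses \cite{SS}, and the chaining of norm bounds follows the small-gain method \cite{NOS}. The alternative after \eqref{star} is the classical one of high-gain adaptive control \cite{WB}.
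\end{remark}

\begin{remark}
Two steps in \cite{ZHLJ} are invalid. First, its Lemma~2, and Part~2 of the proof of its Theorem~1, infer $s=s^\star$ from $\nabla f(s)=0$. Second, the inequality $|\cL\tilde x|^2\ge\bar\lambda_2|\tilde x|^2$ with $\bar\lambda_2>0$ is applied to $\tilde x=x-\one s^\star$ between its (22) and (23). It fails whenever the agents agree on a point other than $s^\star$. The next section shows that neither gap can be filled.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

Both examples satisfy Assumptions~\ref{as:graph}--\ref{as:cost} with $n=1$, and each refutes Theorem~1 of \cite{ZHLJ}.

\subsection{Example 1}

On any strongly connected digraph, let
\[
f_i(s)=\tfrac12s^2-\tfrac{3\pi}{2}\cos s\qquad\text{for all }i.
\]
The second derivative is bounded, and $s^\star=0$ is the only global minimizer. However, $f_i'(3\pi/2)=0$. Hence $x_i\equiv3\pi/2$, $v_i\equiv0$ solves \eqref{alg} under either gain law, and $x_i\not\to s^\star$. The same construction, with $f_i=f/N$, applies to every admissible $f$ that has a second stationary point.

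\subsection{Example 2}

Let $0<a<1$. Take the directed cycle on three nodes with $a_{13}=a$ and $a_{21}=a_{32}=1$, for which $\xi=(1,a,a)\T/(1+2a)$. Let
\[
f_i(s)=\tfrac12\xi_ik_is^2,\qquad k=(a,\,12/a,\,a)\T.
\]
Every $f_i$ is strongly convex and is minimized at $s^\star=0$, so Assumption~\ref{as:stat} holds as well.

\begin{proposition}\label{prop}
For every sufficiently small $a$, there is a nonempty open set of initial values $(x(0),v(0),\sigma(0))$, with all $\sigma_i(0)>0$, from which the state $x$ of \eqref{alg}--\eqref{old} is unbounded. This set contains points with $(x(0),v(0))$ arbitrarily close to zero.
\end{proposition}

The idea is that agent~1 keeps a much smaller gain than the others, so they follow it. The large gradient of agent~2 reaches agent~1 only through two lags, which produces a growing oscillation. The linear mechanism, that a nonnegative rank-one perturbation of a singular M-matrix can be unstable, was studied in \cite{BR}. The proof shows that the adaptation never removes this instability.

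\begin{proof}
Define $Y=-kx_1-\cL(x+v)$, $Z=(Y_1/a,Y_2,Y_3)\T$ and
\[
r=y-Y=\zeta-\operatorname{diag}(k)(x-\one x_1)+(I-\cW^{-1}\cR)\operatorname{diag}(k)x.
\]
We have $x-\one x_1=(0,\zeta_2,\zeta_2+\zeta_3)\T$ and $\xi\T Y=-(\xi\T k)x_1$. So \eqref{W} gives $|r|\le C_a(|\zeta|+e^{-\mu t}|Z|)$, where $C_a$ and $\mu$ depend only on $a$. Fix $T\ge0$ with $C_ae^{-\mu T}\le a^2$, and put $m=\max\{1/a,\,C_a/a^2\}$. Consider a solution that exists at time $T$ and satisfies
\begin{equation}\label{cond1}
\min_i\sigma_i(T)>m,\qquad\sigma_1(T)<4a^2\min\{\sigma_2(T),\sigma_3(T)\}.
\end{equation}
The $\sigma_i$ are nondecreasing, so for $t\ge T$ we have $|\zeta|\le|u|/m$ and
\begin{equation}\label{r}
|r|\le a^2(|u|+|Z|).
\end{equation}
In the rest of the proof, $\|\cdot\|$ is the norm of $L^2[T,t]$, and $\kappa$ denotes absolute constants. In particular, $\kappa$ does not depend on $a$, $T$ or $t$.

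\textit{Step 1. The input $u_1$ is small.} Put $S_i=\int_T^t\rho_i$ and
\[
J_i=\int_T^t(\sigma_i^2+\rho_i^2)\rho_i=\int_0^{S_i}\big(\sigma_i(T)+\theta\big)^2d\theta+\int_T^t\rho_i^3.
\]
Since $u_i^2=(\sigma_i+\rho_i)^2\rho_i$, we have $J_i\le\|u_i\|^2\le2J_i$. From $\zeta_1=-a(\zeta_2+\zeta_3)$ we get $\rho_1\le2a^2(\rho_2+\rho_3)$. Thus $\rho_1^3\le(4a^2)^3(\rho_2^3+\rho_3^3)$, and $S_1\le4a^2S_j$ for some $j\in\{2,3\}$. By \eqref{cond1} and the rescaling $\theta\mapsto4a^2\theta$, the $\theta$-integral in $J_1$ is at most $(4a^2)^3$ times that in $J_j$. Hence $J_1\le64a^6(J_2+J_3)$, and
\begin{equation}\label{u1}
\|u_1\|^2\le128a^6\|u\|^2.
\end{equation}

\textit{Step 2. The input $u$ is controlled by $Z$.} Here $\cR\cL=\xi_2(I-P)$ for a cyclic permutation matrix $P$. For $U=V/\xi_2$, identity \eqref{Vdot} reads
\[
\dot U=\rho_1^2/a+\rho_2^2+\rho_3^2+2u\T(I-P)(y-u).
\]
The first three terms sum to at most $|u|^2/4$, because $u_i^2\ge4\sigma_i\rho_i^2\ge4\rho_i^2/a$. Since $\xi\T\zeta=0$, the $u_i$ are neither all positive nor all negative, so $(u_1+u_2+u_3)^2\le2|u|^2$. Therefore
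\[
2u\T(I-P)u=3|u|^2-(u_1+u_2+u_3)^2\ge|u|^2.
\]
It follows that $\dot U\le-\frac34|u|^2+4|u||y|\le-\frac12|u|^2+16|y|^2$, whence $\|u\|^2\le2U(T)+32\|y\|^2$. By \eqref{r}, $|y|\le2|Z|+a^2|u|$. For small $a$ we conclude that
\begin{equation}\label{u}
\|u\|\le\kappa\big(\|Z\|+\sqrt{U(T)}\big).
\end{equation}

\textit{Step 3. The state $Z$ grows exponentially.} By \eqref{compact}, $\dot Y=-k(y_1-u_1)-\cL y$. Substituting $y=Y+r$ gives $\dot Z=MZ+\delta$, where
\[
M=\begin{pmatrix}0&0&1\\-12&-1&0\\0&1&-1\end{pmatrix},\qquad
\delta=\begin{pmatrix}-2aZ_1+u_1-2r_1+r_3\\aZ_1+\frac{12}{a}(u_1-r_1)+r_1-r_2\\-a^2Z_1+a(u_1-r_1)+r_2-r_3\end{pmatrix}.
\]
Estimates \eqref{r}--\eqref{u} yield
\[
\|\delta\|\le\kappa\Big(a\|Z\|+\frac{\|u_1\|+\|r\|}{a}\Big)\le\kappa a\big(\|Z\|+\sqrt{U(T)}\big).
\]
The characteristic polynomial of $M$ is $\lambda(\lambda+1)^2+12=(\lambda+3)(\lambda^2-\lambda+4)$, with roots $-3$ and $(1\pm\mathrm{i}\sqrt{15})/2$. No two roots sum to zero, so $M\T Q+QM=I$ has a symmetric solution $Q$, which does not depend on $a$. The form $z\T Qz$ takes positive values, because it tends to $+\infty$ along a growing solution of $\dot z=Mz$. Suppose that
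\begin{equation}\label{cond2}
\beta:=Z(T)\T QZ(T)-U(T)>0.
\end{equation}
For small $a$, we have $2|Q|\,\|Z\|\,\|\delta\|\le\frac12\|Z\|^2+U(T)$. Integrating $\frac{d}{dt}Z\T QZ=|Z|^2+2Z\T Q\delta$ then gives
\[
|Q|\,|Z(t)|^2\ge\beta+\tfrac12\int_T^t|Z|^2,\qquad\text{and so}\qquad|Q|\,|Z(t)|^2\ge\beta e^{(t-T)/(2|Q|)}.
\]
If $x$ were bounded, then \eqref{alg}--\eqref{old} would give $\sigma=O(1+t)$ and $v=O(1+t^2)$. The solution would be global with $Z=O(1+t^2)$, a contradiction.

\textit{Step 4. Such solutions exist.} Conditions \eqref{cond1} and \eqref{cond2} are strict, so they define an open set of initial values. To see that it is nonempty, choose $\sigma(T)$ satisfying \eqref{cond1}, and take $x(T)=\one x_1(T)$. Then $U(T)=0$ and $Y(T)=-kx_1(T)-\cL v(T)$. The range of $\cL$ is $\xi^\perp$ and $\xi\T k>0$, so $Y(T)$ can be any vector. Choose $x_1(T)$ and $v(T)$ so that \eqref{cond2} holds. It still holds after both are multiplied by any $\varepsilon>0$.

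Regard $w$ as the fixed function of time determined by $w(0)$. Then $(x,v,\sigma)\equiv(0,0,\sigma(T))$ is a solution on $[0,T]$. By continuous dependence, for small $\varepsilon$ the solution with the scaled data at time $T$ extends backward to $t=0$. Its initial value tends to $(0,0,\sigma(T))$ as $\varepsilon\to0$, and in particular $\sigma_i(0)>0$.
\end{proof}

Proposition~\ref{prop} shows that the restrictions in cases b) and c) of Theorem~\ref{thm} cannot simply be deleted. With the modified law \eqref{new}, the same example converges to $s^\star$ from every initial value, by case a).

\section{Conclusion}\label{sec:con}

The main theorem of \cite{ZHLJ} fails as stated, even for strongly convex quadratic costs. One $L^2$ estimate gives a short proof of a corrected version. The original algorithm reaches consensus and stationarity when its gains stay bounded, and in particular when the Lipschitz constants are small relative to the digraph. With a saturated consensus law for the gains, it does so under the original assumptions alone and remains fully distributed. Optimality follows under Assumption~\ref{as:stat}. It is left open for which digraphs the original gain law succeeds on all strongly convex costs with Lipschitz gradients.

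\end{document}
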